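# A SHARP THRESHOLD FOR FAULT-TOLERANT DIRECT SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parallel direct search in $\mathbb R^n$, $n\ge2$, polls $m$ directions per iteration, and any $k$ of the evaluations may be lost. A descent direction can be guaranteed among the survivors only if $m>n+2k$. We show that any fixed relative excess over this bound suffices to keep the cosine measure of the survivors of order $n^{-1/2}$, as in coordinate search without failures, and that such an excess is necessary. The constant depends only on the relative excess. The construction is random, and a deterministic version loses a factor $m^{o(1)}$. For $m\ge2(n+2k)$ the optimal cosine measure is determined up to absolute constants. These results give matching complexity bounds for a sufficient decrease method with a fixed direction set, on functions with Lipschitz gradient. By duality, for fixed $\varepsilon>0$ and large $m$, all nonnegative $k$-sparse vectors in $\mathbb R^m$ can be recovered by nonnegative least squares from at most $2k+\varepsilon m$ measurements, with a stability constant depending only on $\varepsilon$.

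**Keywords.** Derivative-free optimization, parallel direct search, fault tolerance, positive $k$-spanning sets, cosine measure.

**Mathematics Subject Classification.** 90C56, 65K05, 52B35, 52C17.

**Abbreviated title.** Fault-tolerant direct search.

## 1. Introduction

A direct search method minimizes $f:\mathbb R^n\to\mathbb R$ by comparing the current point with trial points placed along a set of directions. The trial points can be evaluated in parallel, but a worker may crash or its reply may never arrive. Bűrmen et al. [1] extended the convergence framework of Lucidi and Sciandrone [2] to direction sets of varying cardinality, and proposed parallel search with failures as an application. Their theorem assumes that the directions actually evaluated are adequate. It leaves open how many directions must be sent out, and which ones, for the survivors to be adequate whatever fails. We study this question when every poll has to stand on its own. An alternative, in which failures are detected and work is reassigned, is developed in [3].

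The quality of a direction set is expressed by its cosine measure $\kappa$ [4]. Under sufficient decrease, $O(\kappa^{-2}\eta^{-2})$ iterations reduce the gradient norm to $\eta$ (see [5] and the survey [6]). The $2n$ coordinate directions have $\kappa=n^{-1/2}$. No set of $O(n)$ directions achieves a better order, even without failures [7].

If only positive spanning is required of the survivors, the answer is classical: $k$ deletions can be tolerated exactly when $m\ge n+2k+1$ [8], [9]. The bound is attained by points of the moment curve taken with alternating signs [10, Section 3.5]. This construction rests on large Vandermonde matrices, and the estimates it provides are exponentially small when $k$ is proportional to $n$.

The better conditioned constructions known to us need more directions. Hare, Jarry-Bolduc, Kerleau, and Royer [11] introduced the cosine measure under deletions. They obtained guarantees for unions of $k+1$ rotated positive bases, which have at least $(k+1)(n+1)$ members. An erasure-robust frame [12], [13] together with its negative does much better, but any set made of opposite pairs needs $m\ge2n+2k$. Gale transforms of Gaussian polytopes avoid this symmetry. By the work of Donoho and Tanner [14], they need $m-n$ to be of order $k\log(m/k)$ when $k/m$ is a small constant.

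This paper shows that the classical count and good conditioning can be had together, to first order. For every $\delta>0$, any number $m\ge(1+\delta)(n+2k)$ of directions can be arranged so that the cosine measure is at least $c(\delta)n^{-1/2}$ after any $k$ deletions. Conversely, the cosine measure is $o(n^{-1/2})$ whenever $m/(n+2k)$ decreases to $1$. Thus each failure costs two additional directions, to first order. The new ingredient is a way of joining many short alternating moment curves so that their length, rather than the dimension, controls the conditioning. The constant $c(\delta)$ obtained is very small, and no claim about practical performance is made.

Section 2 states the main theorem. Sections 3 and 4 contain the construction and its deterministic version, and Section 5 contains the converse. The consequences for direct search and for nonnegative sparse recovery follow in Sections 6 and 7.

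**Notation.** Throughout, $n\ge2$ and $k\ge0$ are integers. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_F$ the Frobenius norm. We write $y_I$ and $A_I$ for the entries of $y$ and the rows of $A$ indexed by $I$, and $a_+=\max(a,0)$. Unless stated otherwise, $c$ and $C$ are positive absolute constants whose values may change.

## 2. An overview of direction sets with failures

**DEFINITION 2.1.** *An ordered direction set is a list $\mathcal P=(p_1,\dots,p_m)$ of unit vectors in $\mathbb R^n$, with repetitions allowed. For $k<m$, its cosine measure under $k$ failures is*

$$\operatorname{cm}_k(\mathcal P)=\min_{|S|\le k}\ \min_{\|u\|=1}\ \max_{i\notin S}\ u^Tp_i ,$$

*where $S\subseteq\{1,\dots,m\}$. Its maximum over all such lists is denoted by $\kappa(n,m,k)$.*

The ordinary cosine measure is $\operatorname{cm}_0$, and $\operatorname{cm}_k$ is the $(k+1)$-cosine measure of [11]. The failures are adversarial: $S$ may depend on both $\mathcal P$ and $u$. Geometrically, $\arccos\kappa(n,m,k)$ is the least radius of $m$ equal caps that cover the sphere $k+1$ times.

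**LEMMA 2.2.** *Let $b\ge0$. If a unit vector $u$ satisfies $|u^Tp_i|\le b$ for all but at most $2k+1$ indices, then $\operatorname{cm}_k(\mathcal P)\le b$. In particular, $\kappa(n,m,k)\le0$ for $m\le n+2k$.*

*Proof.* For one of $u$ and $-u$, at most $k$ of the exceptional inner products are positive. Delete those directions. For the last assertion, take $u$ orthogonal to $\min(m,n-1)$ of the directions. □

**THEOREM 2.3.** *Let $m>n+2k$ and $\rho=m/(n+2k)$.*

1. *If $\rho=1+\delta\le2$, then*

$$\frac{(\delta/2)^{90/\delta}}{\sqrt n}\ \le\ \kappa(n,m,k)\ \le\ \frac{C\delta^{1/4}}{\sqrt n}. \tag{1}$$

2. *If $\rho\ge2$, then*

$$c\min\Big(1,\sqrt{\tfrac{\log\rho}{n}}\Big)\ \le\ \kappa(n,m,k)\ \le\ C\min\Big(1,\sqrt{\tfrac{\log\rho}{n}}\Big). \tag{2}$$

The main assertion is the lower bound in (1). The estimate (2) is known for $k=0$ [15], and its extension uses standard tools. The proof is completed in Section 5. Together with Lemma 2.2, the theorem gives the following threshold.

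**COROLLARY 2.4.** *Over any family of triples $(n,m,k)$,*

$$\inf\sqrt n\,\kappa(n,m,k)>0\quad\text{if and only if}\quad\inf\frac{m}{n+2k}>1 .$$

## 3. Alternating blocks

The directions will be divided into $N$ blocks. Within a block, their inner products with $u$ are values of a polynomial at closely spaced nodes, multiplied by alternating signs. If few inner products are appreciably positive, this polynomial is close to one with many zeros near the origin. Many of its lowest coefficients must then be small. Over all blocks, $k$ failures leave at least $m-N-2k$ small coefficients. These are linear functions of the unit vector $u$, so they cannot all be small once they form a well-conditioned system.

In this section, fix an integer $L\ge4$ and a number $\tau>0$ with

$$\theta:=L^2\tau\le\tfrac14 .$$

**DEFINITION 3.1.** *Given vectors $a_{g,j}\in\mathbb R^n$, where $g\ge1$ and $0\le j<L$, put*

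$$v_{g,i}=(-1)^i\sum_{j=0}^{L-1}(i\tau)^j a_{g,j},\qquad 0\le i<L, \tag{3}$$

*with $0^0=1$. List these vectors in lexicographic order as $v_1,v_2,\dots$. Let $p_l=v_l/\|v_l\|$, or any unit vector if $v_l=0$. Write $\mathcal P^{(m)}=(p_1,\dots,p_m)$, and let $V_m$ be the matrix with rows $v_1^T,\dots,v_m^T$.*

For a real polynomial $W(z)=\sum_{j<L}w_jz^j$, let

$$\|W\|_d=\Big(\sum_{j<d}w_j^2\Big)^{1/2},\qquad \|W\|=\|W\|_L .$$

By Parseval's identity, $\|W\|$ is the quadratic mean of $|W|$ on the complex unit circle.

**LEMMA 3.2.** *If $W$ has degree less than $L$ and vanishes at $d<L$ distinct points of $[0,L\tau]$, then $\|W\|_d\le2\theta\|W\|$.*

*Proof.* Write $W=QZ$, where $Z(z)=\prod_{l=1}^d(z-z_l)$ collects the given zeros. For $|z|=1$,

$$|Z(z)|\ge(1-L\tau)^d\ge1-\theta,\qquad |Z(z)-z^d|\le(1+L\tau)^d-1\le\frac{\theta}{1-\theta}.$$

Hence, on the unit circle,

$$|W-z^dQ|\le\frac{\theta}{(1-\theta)^2}|W|\le2\theta|W| .$$

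The polynomials $W$ and $W-z^dQ$ have the same coefficients of order less than $d$. Parseval's identity completes the proof. □

**LEMMA 3.3.** *Let $W$ have degree less than $L$, and let $1\le\ell\le L$ and $b\ge0$. Suppose that $(-1)^iW(i\tau)\le b$ for all but at most $s$ indices $i\in\{0,\dots,\ell-1\}$. Then, for $d=(\ell-1-2s)_+$,*

$$\|W\|_d\le2\theta\|W\|+8\tau^{1-L}b. \tag{4}$$

*Proof.* Take $b'>b$. Let $R$ be the polynomial of degree less than $L$ with $R(i\tau)=(-1)^ib'$ for $0\le i<L$. Lagrange's formula on the unit circle gives

$$\|R\|\le b'\,\frac{(1+L\tau)^{L-1}}{\tau^{L-1}}\sum_{i=0}^{L-1}\frac1{i!\,(L-1-i)!}\le4\tau^{1-L}b'.$$

Here we used $(1+L\tau)^{L-1}\le e^\theta\le2$ and the fact that the sum equals $2^{L-1}/(L-1)!\le2$.

At every nonexceptional index $i<\ell$ we have $(-1)^i(W-R)(i\tau)<0$. There are $\ell-1$ pairs of consecutive indices, and each exceptional index belongs to at most two of them. At least $d$ pairs therefore contain no exceptional index. The polynomial $W-R$ has a zero strictly between the nodes of each such pair. By Lemma 3.2,

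$$\|W\|_d\le2\theta\|W-R\|+\|R\|\le2\theta\|W\|+2\|R\| .$$

Let $b'$ decrease to $b$. □

**DEFINITION 3.4.** *A prefix set on $N$ blocks is a set $I=\{(g,j):1\le g\le N,\ 0\le j<d_g\}$ with $d_1,\dots,d_N\in\{0,\dots,L-1\}$.*

**THEOREM 3.5.** *Let $k<m$ and $N=\lceil m/L\rceil$. Let $A\ne0$ be the $NL\times n$ matrix with rows $a_{g,j}^T$, $g\le N$. Suppose that every prefix set $I$ with $|I|\ge m-N-2k$ satisfies*

$$\|A_Iu\|\ge4\theta\|A\|\,\|u\|\qquad\text{for all }u\in\mathbb R^n. \tag{5}$$

*Then, for all $u$ and all $S\subseteq\{1,\dots,m\}$ with $|S|\le k$,*

$$\Big(\sum_{l\le m,\ l\notin S}(u^Tv_l)_+^2\Big)^{1/2}\ge\tau^L\|V_m\|\,\|u\|. \tag{6}$$

*Moreover, $V_m$ has rank $n$ and $\operatorname{cm}_k(\mathcal P^{(m)})\ge\tau^L/\sqrt n$.*

*Proof.* Denote the left side of (6) by $Y$. Suppose that block $g$ contributes $\ell_g$ of the first $m$ vectors, and that $s_g$ of these have indices in $S$. Let $b_g$ be the largest value of $(u^Tv_l)_+$ among the other $\ell_g-s_g$ vectors, or zero if there are none. Then $\sum_gb_g^2\le Y^2$.

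Put $W_g(z)=\sum_j(u^Ta_{g,j})z^j$, so that $u^Tv_{g,i}=(-1)^iW_g(i\tau)$. The numbers $d_g=(\ell_g-1-2s_g)_+$ define a prefix set $I$ with

$$|I|\ge\sum_{g=1}^N(\ell_g-1-2s_g)\ge m-N-2k .$$

Apply (4) to each $W_g$ and use the triangle inequality in $\mathbb R^N$. This gives

$$\|A_Iu\|\le2\theta\|Au\|+8\tau^{1-L}Y .$$

Comparison with (5) yields

$$Y\ge\tfrac14L^2\tau^L\|A\|\,\|u\|. \tag{7}$$

In particular $V_mu\ne0$ for $u\ne0$, so $V_m$ has rank $n$. By the Cauchy–Schwarz inequality,

$$|W_g(i\tau)|^2\le\frac{\|W_g\|^2}{1-L^2\tau^2}\le2\|W_g\|^2 .$$

Thus $\|V_m\|\le\sqrt{2L}\,\|A\|$. Since $L^2/4\ge\sqrt{2L}$, inequality (7) implies (6).

Finally, let $\kappa=\operatorname{cm}_k(\mathcal P^{(m)})$, and choose a unit vector $u$ and a set $S$ attaining it. Then $(u^Tv_l)_+\le\kappa_+\|v_l\|$ for $l\notin S$. Hence

$$\tau^L\|V_m\|\le Y\le\kappa_+\|V_m\|_F\le\kappa_+\sqrt n\,\|V_m\| .\qquad\square$$

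## 4. Two choices of the coefficient matrix

Condition (5) involves only prefix sets. There are just $L^N$ of these, which makes a union bound efficient. We use two facts about a $q\times n$ matrix $G$ with independent standard normal entries, where $q\ge n\ge2$. For $z>0$ and $\nu=q-n+1$,

$$\Pr\big(\|G\|>\sqrt q+\sqrt n+z\big)\le e^{-z^2/2}, \tag{8}$$

$$\Pr\Big(\min_{\|u\|=1}\|Gu\|\le z\Big)\le\Big(\frac{e\sqrt q\,z}{\nu}\Big)^{\nu}. \tag{9}$$

The first is [16, Theorem II.13]. The second is due to Chen and Dongarra; see [17, Proposition A.3].

**THEOREM 4.1.** *Let $L\ge4$ and $\tau=(20L^2)^{-2}$, and let the $a_{g,j}$ be independent standard Gaussian vectors in $\mathbb R^n$. With probability at least $1-2^{-\lceil n/L\rceil}$, the conclusions of Theorem 3.5 hold simultaneously for all $m$ and $k$ satisfying*

$$m\ge n+2k+2\lceil m/L\rceil-1. \tag{10}$$

*In particular, if $0<\delta\le1$ and $L=\lceil4/\delta\rceil$, then on the same event*

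$$\operatorname{cm}_k(\mathcal P^{(m)})\ge\frac{(\delta/2)^{90/\delta}}{\sqrt n}\qquad\text{whenever }m\ge(1+\delta)(n+2k). \tag{11}$$

*Proof.* For $N\ge N_0=\lceil n/L\rceil$, let $A^{(N)}$ be the coefficient matrix of the first $N$ blocks. By (8), the inequality $\|A^{(N)}\|\le4\sqrt{NL}$ fails with probability at most $e^{-2NL}\le8^{-N}$.

Consider the prefix sets on $N$ blocks that have exactly $q=n+N-1$ elements. There are at most $L^N$ of them, and $q\le NL$ if any exist. Apply (9) with $\nu=N$ and $z=\sqrt{NL}/(24L^2)$. The probability that $\|A^{(N)}_Iu\|\le z$ for some such $I$ and some unit vector $u$ is at most

$$L^N\Big(\frac e{24L}\Big)^N\le8^{-N}.$$

The total probability of all these exceptional events is at most $2\sum_{N\ge N_0}8^{-N}\le2^{-N_0}$.

Suppose that none of them occurs. Every prefix set with at least $n+N-1$ elements contains one with exactly that many. It therefore satisfies

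$$\|A^{(N)}_Iu\|\ge\frac{\|A^{(N)}\|\,\|u\|}{96L^2}\ge4\theta\|A^{(N)}\|\,\|u\| ,$$

because $4\theta=1/(100L^2)$. If (10) holds and $N=\lceil m/L\rceil$, then $N\ge N_0$ and $m-N-2k\ge n+N-1$. Thus Theorem 3.5 applies.

Under the hypothesis of (11), the integer $m-n-2k$ is at least $\delta m/2\ge2m/L>2N-2$, so (10) holds. Also $L\le5/\delta$, whence

$$\tau^L\ge(500/\delta^2)^{-10/\delta}\ge(\delta/2)^{90/\delta}.\qquad\square$$

One infinite sequence of directions thus serves every admissible number of workers. Randomness is used only once, and the failures may be chosen with full knowledge of the outcome.

Randomness can also be removed at a subpolynomial cost. The matrix used for this purpose is a real version of the nearly optimal expander codes of [18], [19]. The idea of following norms through successive expansion steps comes from [20]. We need two published results.

- For fixed even $D\ge4$ and all sufficiently large $M$, one can construct in deterministic polynomial time a $D$-regular graph on $M$ vertices whose nontrivial eigenvalues have modulus at most $3\sqrt D$ [21]. In its bipartite double cover, the expander mixing lemma bounds the number of edges between sets $U,U'$ on opposite sides by

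$$\frac{D|U||U'|}{M}+3\sqrt{D|U||U'|}. \tag{12}$$

- For fixed $\gamma>0$ and large $q$, one can construct in deterministic polynomial time a subspace $X\subseteq\mathbb R^q$ of codimension at most $\gamma q$ whose elements satisfy [20]

$$\sum_i|y_i|\ge\frac{\sqrt q\,\|y\|}{\Delta},\qquad\Delta=(\log q)^{O(\log\log\log q)}. \tag{13}$$

**THEOREM 4.2.** *For every $0<\delta\le1$ there are $m_\delta$ and $C_\delta$ with the following property. If $m\ge m_\delta$ and $m\ge(1+\delta)(n+2k)$, then a set $\mathcal P$ of $m$ directions with*

$$\operatorname{cm}_k(\mathcal P)\ge(\log m)^{-C_\delta\log\log\log m}\,n^{-1/2}$$

*can be constructed deterministically. For fixed $\delta$, the number of arithmetic operations and square roots is polynomial in $m$.*

*Proof.* Put $H=\lceil12/\delta\rceil$, $\gamma=1/H$, $D=18H^3$, and $L=HD$. Let $N=\lceil m/L\rceil$, $M=NH$, and $q=NL=MD$. We may assume that $N\ge H$, so that $m\ge(1-\gamma)q$. Put $\beta=2k/q+2\gamma$.

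Divide each block of $L$ coordinates of $\mathbb R^q$ into segments of $D$ consecutive coordinates. Identify the coordinates with the edges of the bipartite graph in (12), so that each segment consists of the edges at one left vertex.

Let $E$ be the subspace of $X$ defined by the following equations. At each vertex, list the incident coordinates as $y_1,\dots,y_D$ and require

$$\sum_{i=1}^D i^{\,l}y_i=0,\qquad 0\le l<b .$$

Here $b=\gamma D$ at left vertices and $b=\lceil(\beta+\gamma)D\rceil$ at right vertices. The codimension of $E$ in $\mathbb R^q$ is at most

$$\gamma q+\gamma q+(\beta+2\gamma)q=2k+6\gamma q .$$

Hence $\dim E\ge(1-\delta/2)m-2k\ge n$. Take for the columns of $A$ any $n$ orthonormal vectors of $E$.

By the Vandermonde determinant, the equations at a vertex have no nonzero solution supported on at most $b$ coordinates. Consequently there is $K=K(D)\ge1$ such that deleting at most $b$ coordinates of a solution reduces its norm by a factor of at most $K$.

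Let $I$ be a prefix set with $|I|\ge m-N-2k$. The whole segments contained in $I$ cover at least

$$|I|-N(D-1)\ge m-2k-\gamma q\ge(1-\beta)q$$

coordinates. Let $U_0$ be the set of left vertices corresponding to the other segments, so that $|U_0|\le\beta M$. Let $U_1$ be the set of right vertices with more than $(\beta+\gamma)D$ edges to $U_0$. By (12),

$$\gamma D|U_1|\le3\sqrt{DM|U_1|},$$

which gives $|U_1|\le\gamma M/2$. For $j\ge1$, let $U_{j+1}$ be the set of vertices on the side opposite to $U_j$ with more than $\gamma D$ edges to $U_j$. If $|U_j|\le\gamma M/2$, then (12) gives

$$\tfrac12\gamma D|U_{j+1}|\le3\sqrt{D|U_j||U_{j+1}|},$$

and therefore $|U_{j+1}|\le2\gamma|U_j|$. By induction, $|U_j|\le2^{-j}M$.

Let $F_j$ be the set of edges not incident to $U_j$, and let $y\in E$. Apply the definition of $K$ at every vertex that lies on the side of $U_{j+1}$ but not in $U_{j+1}$. Summing squares gives $\|y_{F_{j+1}}\|\le K\|y_{F_j}\|$ for all $j\ge0$.

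Take $j=\lceil\log_2(4\Delta^2)\rceil$. At most $q/(4\Delta^2)$ coordinates lie outside $F_j$, and they contribute at most $\sqrt q\,\|y\|/(2\Delta)$ to the sum in (13). Thus $\|y_{F_j}\|\ge\|y\|/(2\Delta)$. Since $F_0\subseteq I$,

$$\|y_I\|\ge\lambda\|y\|,\qquad\lambda=\frac{K^{-j}}{2\Delta}.$$

This is (5) with $\tau=\lambda/(4L^2)$. As $K$ and $L$ depend only on $\delta$, we have $\tau^L\ge(2\Delta)^{-C'}$ with $C'$ depending only on $\delta$. Theorem 3.5 completes the proof. □

## 5. Upper bounds and large direction sets

We next show that a fixed relative excess over $n+2k$ is necessary. The following lemma covers the case in which failures account for much of the difference $m-n$.

**LEMMA 5.1.** *Let $r=m-n$ and $t=m-n-2k$. If $1\le t\le r/2$, then*

$$\kappa(n,m,k)\le2\pi\,t\,r^{-3/2}\sqrt{m/n}.$$

*Proof.* Let $\mathcal P$ have $\operatorname{cm}_k(\mathcal P)>0$, so that its members span $\mathbb R^n$. Suppose that $w_1,\dots,w_m$ are their projections onto a subspace of dimension $\ell\ge3$. Put $\Sigma=\sum_iw_iw_i^T$ and $T=\sum_i\|w_i\|^2>0$. Since

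$$\sum_iw_i^T\Sigma w_i=\operatorname{tr}\Sigma^2\ge T^2/\ell ,$$

some $w_i\ne0$ has $w_i^T\Sigma w_i\ge(T/\ell)\|w_i\|^2$. Passing to the orthogonal complement of this $w_i$ within the subspace reduces the total squared length to at most $T(\ell-1)/\ell$.

Start with $\ell=n$ and $T=m$, and perform this step $n-2$ times. We obtain a plane orthogonal to $n-2$ of the directions. The projections of the other $M=r+2$ directions onto this plane have total squared length at most $2m/n$. Hence some number $M'\ge M/2\ge t+1$ of them have length at most $2\sqrt{m/(nM)}$.

Place the angles of these $M'$ projections on a circle of length $\pi$, assigning any angle to a zero vector. The $M'$ arcs formed by $t$ consecutive gaps have total length $\pi t$. One of them has length at most $\pi t/M'$, and it contains the angles of $t+1$ projections. Let $u$ be a unit vector in the plane perpendicular to the direction of the midpoint of this arc. The corresponding $t+1$ directions satisfy

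$$|u^Tp_i|\le2\sqrt{\frac m{nM}}\cdot\frac{\pi t}{2M'}\le2\pi\,t\,r^{-3/2}\sqrt{m/n}.$$

Together with the $n-2$ directions orthogonal to the plane, they account for $n+t-1=m-2k-1$ indices. Apply Lemma 2.2. □

Two known bounds for sets without failures will be used:

$$\kappa(n,m,0)\le C\sqrt{\frac{\log(1+m/n)}{n}}\qquad(m>n), \tag{14}$$

$$\kappa(n,m,0)\le\frac{C\sqrt{m-n}}{n}\qquad(n<m\le2n). \tag{15}$$

The convex hull of $m$ unit vectors has volume at most that of a ball whose radius is the right side of (14) [22]. This gives (14), since a positive cosine measure is the radius of a ball contained in that hull. The bound (15) is Tikhomirov's theorem [23].

*Proof of Theorem 2.3.* Write $\kappa=\kappa(n,m,k)$. Theorem 4.1 proves the lower bound in (1). With $\delta=1$, it also proves the lower bound in (2) for $2\le\rho\le\rho_0$, where $\rho_0$ is any absolute constant.

For larger $\rho$, put $s^2=\frac14\log\rho$ with $s>0$. A standard Gaussian vector $g$ satisfies

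$$\Pr(g_1\ge s)\ge\frac{e^{-(s+1)^2/2}}{\sqrt{2\pi}}\ge\frac{e^{-s^2}}7 .$$

Independently, $\sum_{i\ge2}g_i^2\le2n$ with probability at least $1/2$. Thus each spherical cap

$$\Big\{p:\ u^Tp\ge\frac{s}{\sqrt{s^2+2n}}\Big\},\qquad\|u\|=1,$$

has normalized measure at least $\rho^{-1/4}/14$. Half-spaces have VC dimension $n+1$. By the uniform law of large numbers [24, Theorem 8.3.23], there are $m$ points on the sphere whose proportion in every cap differs from its measure by at most $C\sqrt{n/m}\le C\rho^{-1/2}$. If $\rho\ge\rho_0$ and $\rho_0$ is large enough, each of the displayed caps contains more than $m/\rho>k$ of these points. Hence $\kappa\ge s/\sqrt{s^2+2n}$, which proves the lower bound in (2).

We next show that, for all $\rho>1$,

$$\kappa\le C\sqrt{\log(2\rho)/n}. \tag{16}$$

If $k\le n$, then $m/n\le3\rho$, and (14) applies. If $k>n$, note that the caps $\{u:u^Tp_i\ge\kappa\}$ of an optimal set cover the sphere $k+1$ times. Each has measure at most $e^{-n\kappa^2/2}$ [25, Lemma 2.2]. Therefore

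$$me^{-n\kappa^2/2}\ge k+1>\frac m{3\rho},$$

and (16) follows. Together with $\kappa\le1$, this proves the upper bound in (2). It also proves the upper bound in (1) for $\delta\ge1/16$.

Finally, let $\delta<1/16$. In the notation of Lemma 5.1 we have $t\le\delta m$. If $r\ge2\sqrt\delta\,m$, then $t\le r/2$, and the lemma gives $\kappa\le3\delta^{1/4}/\sqrt n$. Otherwise $r<m/2$, so $m<2n$ and $r<4\sqrt\delta\,n$. Then (15) gives $\kappa\le C\delta^{1/4}/\sqrt n$. □

## 6. Parallel direct search with failures

We now apply these results to a method with sufficient decrease. The method never needs to know which evaluations failed. In particular, workers may report successful trials only.

**PARALLEL DIRECT SEARCH**

Choose $x_0$ and set $h_0=1$.

**for** $j=0,1,\dots$ **do**

1. Choose an ordered direction set $\mathcal P_j$ and send out the trial points $x_j+h_jp$, $p\in\mathcal P_j$.
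2. At most $k_j$ evaluations are lost. Let $z_j$ be a surviving trial point with the least value of $f$.
3. If $f(z_j)<f(x_j)-h_j^2$, call the iteration successful and set $x_{j+1}=z_j$, $h_{j+1}=h_j$. Otherwise set $x_{j+1}=x_j$, $h_{j+1}=h_j/2$.

**end**

The next theorem and the upper bound in Theorem 6.2 follow the standard arguments of [4], [5].

**THEOREM 6.1.** *Suppose that $f$ is continuously differentiable, that $\{x:f(x)\le f(x_0)\}$ is compact, and that $\operatorname{cm}_{k_j}(\mathcal P_j)\ge\kappa>0$ for all $j$. Then $\|\nabla f(x_j)\|\to0$ for every pattern of failures.*

*Proof.* Since $f$ is bounded below, only finitely many iterations succeed with any given step length. Hence $h_j\to0$, and infinitely many iterations are unsuccessful. Let $\omega$ be a modulus of continuity of $\nabla f$ on a closed ball containing all iterates and trial points. The definition of $\operatorname{cm}_{k_j}$ gives

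$$f(x_j)-f(z_j)\ge h_j\big(\kappa\|\nabla f(x_j)\|-\omega(h_j)\big). \tag{17}$$

Fix $\eta>0$. For large $j$ with $\|\nabla f(x_j)\|\ge\eta$, inequality (17) shows that the iteration is successful and

$$f(x_j)-f(x_{j+1})\ge\tfrac12\kappa\eta\|x_{j+1}-x_j\| .$$

There is therefore a first index $j'>j$ with $\|\nabla f(x_{j'})\|<\eta$, and

$$\|x_{j'}-x_j\|\le\frac{2\,(f(x_j)-f(x_{j'}))}{\kappa\eta}.$$

The right side tends to zero as $j\to\infty$. Uniform continuity gives $\limsup\|\nabla f(x_j)\|\le\eta$. □

By Theorem 4.1, the $\mathcal P_j$ may be initial segments of one sequence, of any lengths $m_j\ge(1+\delta)(n+2k_j)$. If the lengths are bounded, the surviving sets form a feasible sequence in the sense of [1].

For a fixed direction set, $\operatorname{cm}_k$ determines the order of the worst-case cost. Let $T(\mathcal P,k,\eta)$ be the supremum of the first index $j$ with $\|\nabla f(x_j)\|\le\eta$, when $\mathcal P_j=\mathcal P$ and $k_j=k$ throughout. The supremum is over all failure patterns and all $f$ with 1-Lipschitz gradient and $f(x_0)-\inf f\le1$.

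**THEOREM 6.2.** *Let $0<\eta\le1/2$ and $\kappa=\operatorname{cm}_k(\mathcal P)$. If $\kappa\le0$, then $T(\mathcal P,k,\eta)=\infty$. Otherwise*

$$\frac1{8\kappa^2\eta^2}\le T(\mathcal P,k,\eta)\le\frac{11}{\kappa^2\eta^2}.$$

*Proof.* Let $\kappa>0$. For these functions, (17) holds with $h_j/2$ in place of $\omega(h_j)$. An unsuccessful iteration with $\|\nabla f(x_j)\|>\eta$ thus has $h_j>2\kappa\eta/3$. Until the tolerance is reached, all step lengths exceed $\kappa\eta/3$. This allows at most $9/(\kappa\eta)^2$ successful iterations and at most $\log_2(3/(\kappa\eta))\le2/(\kappa\eta)^2$ unsuccessful ones.

For the lower bounds, choose $u$ and $S$ attaining $\kappa$, and let the evaluations in $S$ fail at every iteration. Define

$$\varphi(s)=\begin{cases}s^2/2,&|s|\le2\eta,\\ 2\eta|s|-2\eta^2,&|s|>2\eta,\end{cases}\qquad s(x)=\frac1{2\eta}+\eta-u^T(x-x_0).$$

The function $f(x)=\varphi(s(x))$ is convex and admissible. While $s(x_j)\ge2\eta$, its gradient at $x_j$ is $-2\eta u$. By convexity, success then requires $h_j^2<2\eta\kappa h_j$. If $\kappa\le0$, the method never moves. Otherwise each such success reduces $s$ by at most $\kappa h_j<2\eta\kappa^2$. To bring $s$ below $2\eta$, the total reduction must exceed $1/(2\eta)-\eta\ge1/(4\eta)$. This takes at least $1/(8\kappa^2\eta^2)$ iterations. □

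**COROLLARY 6.3.** *For this method and function class, with a fixed direction set and $0<\eta\le1/2$, the following hold.*

1. *Over a family of triples $(n,m,k)$, direction sets with $T=O(n\eta^{-2})$ exist if and only if $\inf m/(n+2k)>1$.*
2. *The minimum over $m$ and $\mathcal P$ of the worst-case number $mT$ of attempted evaluations is of order $n(n+k)\eta^{-2}$, up to absolute constants.*

*Proof.* Part 1 follows from Corollary 2.4 and Theorem 6.2. For part 2, the choice $m=2(n+2k)$ gives the upper bound. For any $m>n+2k$, inequality (16) gives

$$\frac m{\kappa(n,m,k)^2}\ge c\,n(n+2k)\frac{\rho}{\log(2\rho)}\ge c\,n(n+k).\qquad\square$$

## 7. A dual consequence

Direction sets that tolerate deletions are dual to matrices that determine sparse nonnegative vectors [9], [26]. If an $r\times m$ matrix with $r<m$ determines every nonnegative $k$-sparse vector among all nonnegative vectors, then $r\ge2k+1$. Indeed, each nonzero vector in its kernel must have at least $k+1$ entries of each sign, while some such vector has at most $r+1$ nonzero entries.

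Low-frequency Fourier measurements attain this bound, but their sensitivity to noise grows exponentially with the size of a cluster in the support [27]. Gaussian measurements require order $k\log(m/k)$ rows when $k/m$ is a small constant [14]. Spatial coupling removes the logarithm for random signals [28]. Inequality (6) removes it for all nonnegative signals at once, with a stability constant independent of $m$ when $k/m$ is fixed.

**THEOREM 7.1.** *Let $L\ge4$ be an integer and suppose that $r=2k+2\lceil m/L\rceil-1\le m-2$. There is an $r\times m$ matrix $B$ with orthonormal rows and the following property. Let $x\in\mathbb R^m$ be nonnegative, let $\zeta\in\mathbb R^r$, and let $\hat x$ minimize $\|Bz-(Bx+\zeta)\|$ over $z\ge0$. Then*

$$\|x-\hat x\|\le(20L^2)^{2L}\Big(\min_{|S|\le k}\|x_{S^c}\|+4\|\zeta\|\Big).$$

*Proof.* Put $n=m-r$, so that (10) holds, and take $V_m$ and $\tau$ from Theorem 4.1. Let the rows of $B$ be an orthonormal basis of the orthogonal complement of the range of $V_m$. Write

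$$x-\hat x=V_mu+w,\qquad w=B^TB(x-\hat x).$$

The choice of $\hat x$ gives $\|w\|\le2\|\zeta\|$. Since $\hat x\ge0$, we have $(u^Tv_l)_+\le x_l+|w_l|$ for every $l$. For $|S|\le k$, inequality (6) yields

$$\|V_mu\|\le\tau^{-L}\big(\|x_{S^c}\|+\|w\|\big).$$

Adding $\|w\|$ and using $\tau^{-L}=(20L^2)^{2L}\ge1$ proves the result. □

## 8. Conclusions

The number $n+2k$, known as the limit for positive spanning under $k$ deletions, is also the first-order threshold for a cosine measure of order $n^{-1/2}$. If at most a fixed fraction $\alpha<1/2$ of each poll can be lost, then $n/(1-2\alpha)$ directions, increased by any fixed percentage, preserve the order of the iteration bound of coordinate search. A single sequence of directions accommodates changing numbers of workers and failures, as envisaged in [1].

Two questions remain. The bounds in (1) are far apart as functions of $\delta$, so the rate at which the optimal cosine measure collapses near the threshold is not determined. We also do not know whether a deterministic polynomial-time construction can avoid the factor $m^{o(1)}$ in Theorem 4.2.
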